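# Uplink–downlink duality for compressed methods for distributed cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** MARINA solves a distributed cocoercive variational inequality with condition number $\kappa$ while each of $n$ devices uploads $O(1+\kappa/n)$ vectors per halving of the error. Each device still downloads about $\kappa$ vectors. We ask whether the factor $n$ can be moved to the downlink, or divided between the two directions. We answer this for affine operators, with no similarity assumption on the devices. Transposing a linear protocol exchanges its uplink and downlink costs and preserves its rate. The transpose of MARINA is a one-line method that downloads $O(1+\kappa/n)$ vectors per halving. We then construct a self-dual method that attains, up to logarithms, every pair of costs with $U,D\ge 1+\kappa/n$ and $UD\ge\kappa^2/n$. A lower bound shows that this region is optimal for sparsified methods without local steps. The upper bounds extend to nonlinear operators with a Lipschitz Jacobian at a one-time additive cost.

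## 1 Introduction

Variational inequalities (VIs) give a common description of minimization, saddle point and equilibrium problems. We consider the unconstrained distributed problem
$$
\text{find } z^*\in\mathbb R^d \text{ such that } F(z^*)=0,\qquad F(z)=\frac1n\sum_{i=1}^nF_i(z). \tag{1}
$$
Device $i$ holds $F_i$ and is linked to a server. Our main subject is the affine case $F_i(z)=A_iz+b_i$.

**Example 1.** Least squares, and quadratic minimization in general, gives symmetric matrices $A_i$.

**Example 2.** A regularized bilinear saddle point problem gives $A_i=\lambda I+(\text{a skew-symmetric matrix})$.

Medyakov, Molodtsov and Beznosikov [1] analyzed MARINA [2] for (1) with $\ell$-cocoercive $F_i$ and $\mu$-strongly monotone $F$, and tested it on Example 2. Let $\kappa=\ell/\mu$. Their method halves the squared residual while each device uploads $O(1+\kappa/n)$ vectors. The server, however, sends a dense vector in each of about $\kappa$ rounds. If the links are equally fast in both directions, the total time improves by only a constant factor.

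*Can the factor $n$ that MARINA saves on the uplink be spent on the downlink instead, or be divided between the two?*

The form of the analysis in [1] suggests an approach. On an affine problem, an epoch of MARINA multiplies the residual by a random matrix, and [1] bounds the action of this matrix on every vector. The assumptions of [1] are invariant under $A_i\mapsto A_i^\top$. The transposed matrix therefore describes another convergent method, in which every message travels the other way.

## 2 Literature review

### 2.1 Methods with compression

Independent uplink compressors average out across devices. This underlies DIANA [3], MARINA [2] and accelerated DIANA, whose uplink cost $\tilde O(1+\sqrt{\kappa/n})$ for minimization is optimal [4]. Accelerated methods that also compress a common downlink message have total cost $\tilde O(\sqrt\kappa)$, regardless of $n$ [5, 6].

Different downlink messages for different devices appear in [7] and in MARINA-P and M3 [8]. The bounds of [8] improve with $n$ when the devices are similar. On quadratics they contain a term proportional to $\max_i\|A_i-A\|$, where $A=\frac1n\sum_iA_i$, and this term does not decrease with $n$. MARINA-P is called dual to MARINA in [8] because it applies the same recursion to points. It is not the transpose used here. For general nonconvex problems, the downlink cost of sparsified methods essentially does not improve with $n$ [8, 9]. See [10] for later methods that scale under further structure.

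### 2.2 Methods for variational inequalities

For cocoercive VIs, DIANA has the same uplink bound as MARINA [11]. The analysis in [1] builds on that of SARAH [12]. Local steps reduce the number of rounds to $\tilde O(\sqrt\kappa)$ [13], and compression in both directions was studied for Lipschitz VIs in [14]. To our knowledge, no previous method for this class has a downlink cost that decreases with $n$ for arbitrary heterogeneous devices.

Several of our tools are borrowed. The transposition principle for linear circuits is classical [15], and uplink–downlink duality is familiar in wireless communication [16]. H-duality [17] transposes the coefficients of deterministic first-order methods. Our two-way method combines the Newton–Schulz iteration [18] with nested epochs as in [19]. The lower bound starts from the usual chain construction, applied to sparsifiers as in [4, 8, 9].

## 3 Main results

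Define the region
$$
\mathcal R=\Big\{(U,D):\ U\ge1+\frac\kappa n,\quad D\ge1+\frac\kappa n,\quad UD\ge\frac{\kappa^2}{n}\Big\}.
$$

- **Duality.** Every linear protocol has a transpose with uplink and downlink costs exchanged (Theorem 1). The transpose of MARINA has downlink cost $O((1+\kappa/n)\log(d/\varepsilon))$.
- **New method.** One method attains every point of $\mathcal R$, up to logarithms (Theorem 2). In particular, both costs can be $\tilde O(1+\kappa/\sqrt n)$ at once.
- **Optimality.** Sparsified methods without local steps cannot leave $\mathcal R$ by more than logarithmic factors, however their masks are correlated (Theorem 3).
- **Extensions.** Heterogeneous quadratics can be minimized with downlink cost $\tilde O(1+\sqrt{\kappa/n})$. Nonlinear VIs with a Lipschitz Jacobian attain $\mathcal R$ after a one-time cost (Section 7).

## 4 Setting

**Assumption 1 (Cocoercivity).** $\|F_i(x)-F_i(y)\|^2\le\ell\langle F_i(x)-F_i(y),x-y\rangle$ for all $i,x,y$.

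**Assumption 2 (Strong monotonicity).** $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Assumption 3 (Affine operators).** $F_i(z)=A_iz+b_i$ for all $i$.

Call a problem *admissible* if it satisfies Assumptions 1–3. For an affine operator, Assumption 1 says that $\|I-2A_i/\ell\|\le1$. Assumption 2 involves only $A+A^\top$. Hence **admissibility is preserved when every $A_i$ is replaced by $A_i^\top$**.

**Assumption 4 (Compressors).** A compressor of density $\delta$ keeps $\lceil\delta d\rceil$ uniformly random coordinates and multiplies them by $d/\lceil\delta d\rceil$. All compressors used by our methods are independent, and their masks come from shared random seeds.

Such a compressor is a random diagonal matrix $C$ with $\mathbb EC=I$ and $\mathbb E\|Cx\|^2\le\|x\|^2/\delta$.

In a round, the server sends a message to each device, the devices compute, and they reply. The links work in parallel, so we measure
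$$
U=\frac1d\sum_{\text{rounds}}\max_i(\text{numbers sent by device } i),\qquad D=\frac1d\sum_{\text{rounds}}\max_i(\text{numbers sent to device } i).
$$
In this measure, sampling one device per round saves nothing. Computing $F(z)$ exactly adds $1$ to both costs. We assume $d\ge\kappa$ throughout, so that one number per round is negligible.

*Accuracy $\varepsilon$* means $\mathbb E\|z-z^*\|^2\le\varepsilon^2\|z^0-z^*\|^2$. The notation $\tilde O$ hides powers of $\log d$ and $\log n$.

## 5 Method and convergence analysis

### 5.1 Transposed protocols

A *linear protocol* is a finite directed acyclic graph, drawn at random independently of the problem. Each vertex is located at the server or at a device. It stores the sum, over its incoming edges, of the edge label applied to the vector at the tail.

An edge inside one machine is labelled by a fixed matrix or, on device $i$, by $A_i$. An edge between the server and a device is a message, labelled by an identity matrix. Messages are grouped into rounds as above. The server has an input $r\in\mathbb R^d$ and obtains the output $Pr$, where $P=P(A_1,\dots,A_n)$. Local steps are allowed in this definition.

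**Lemma 1.** Let $E_1,\dots,E_S$ be independent random $d\times d$ matrices with $\mathbb E\|E_s^\top w\|^2\le\rho\|w\|^2$ for all $w$. Then $\mathbb E\|E_S\cdots E_1x\|^2\le d\rho^S\|x\|^2$ for all $x$.

*Proof.* For each basis vector $e_j$,
$$
\mathbb E\langle e_j,E_S\cdots E_1x\rangle^2\le\|x\|^2\,\mathbb E\|E_1^\top\cdots E_S^\top e_j\|^2\le\rho^S\|x\|^2 .
$$
Sum over $j$. ∎

**Theorem 1.** Suppose a linear protocol with costs $(U,D)$ satisfies $\mathbb E\|(I-AP)r\|^2\le\rho\|r\|^2$ for all $r$ and all admissible problems. Then there is a linear protocol $P^\dagger$ with the same number of rounds and costs $(D,U)$ that has the following property. On every admissible problem, the iteration $z^s=z^{s-1}-P_s^\dagger F(z^{s-1})$, with independent copies $P_s^\dagger$, satisfies
$$
\mathbb E\|z^S-z^*\|^2\le d\rho^S\|z^0-z^*\|^2 .
$$

*Proof.* The matrix $P$ is the sum, over paths from the input to the output, of the products of the edge labels. Reverse all edges, transpose the fixed labels, and keep the labels $A_i$. The new graph computes
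$$
P^\dagger(A_1,\dots,A_n)=P(A_1^\top,\dots,A_n^\top)^\top .
$$
The rounds occur in reverse order. Every uplink message becomes a downlink message of the same size, and conversely.

The error is multiplied by $E_s=I-P_s^\dagger A$. Its transpose is $I-A^\top P_s(A_1^\top,\dots,A_n^\top)$. The transposed problem is admissible, so Lemma 1 applies. ∎

For MARINA the transpose is very simple.

**Algorithm 1 (Transposed MARINA).** Set $\gamma=1/(16\ell)$ and $K=\lceil60\kappa\rceil$, and use compressors of density $1/n$. For $s=1,\dots,S$:

1. Set $z^0=\tilde z^{s-1}$ and send it to all devices.
2. For $k=0,\dots,K-1$, send $C_i^k(z^k-z^0)$ to device $i$, collect the uncompressed replies, and set
$$
z^{k+1}=z^k-\frac\gamma n\sum_{i=1}^nF_i\big(z^0+C_i^k(z^k-z^0)\big).
$$
3. Set $\tilde z^s=z^K$.

**Corollary 1.** On an admissible problem, Algorithm 1 satisfies $\mathbb E\|\tilde z^S-z^*\|^2\le d\,2^{-S}\|\tilde z^0-z^*\|^2$. It reaches accuracy $\varepsilon$ with
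$$
D=O\Big(\Big(1+\frac\kappa n\Big)\log\frac d\varepsilon\Big).
$$

*Proof.* We use [1, Lemmas 1–2 and Theorem 1]. Under Assumptions 1 and 2, with independent unbiased compressors of relative variance at most $\alpha$, an epoch of MARINA with $\gamma=1/(8\ell(1+\alpha/n))$ and $K\ge30\kappa(1+\alpha/n)$ halves $\mathbb E\|F\|^2$. Take $\alpha=n$.

For the matrices $A_i^\top$, that epoch is $z\mapsto z-PF(z)$, where
$$
P=\gamma\,(I+M_1+M_2M_1+\dots+M_{K-1}\cdots M_1),\qquad M_k=I-\frac\gamma n\sum_iC_i^kA_i^\top .
$$
Thus $\mathbb E\|(I-A^\top P)w\|^2\le\frac12\|w\|^2$ for all $w$.

In Algorithm 1, the vectors $x^k=z^0-z^k$ satisfy $x^0=0$ and $x^{k+1}=\gamma F(z^0)+M_k^\top x^k$. After reversing the order of the identically distributed masks, this gives $x^K=P^\top F(z^0)$. Lemma 1 now gives the rate. An epoch has downlink cost at most $1+K(1/n+1/d)$. ∎

**Remark 1.** Linearity of the compressors is essential, so no argument using only their mean and variance can prove Corollary 1. Take $d=n\ge64$, $A_i=\ell e_ie_i^\top$ and $b_i=0$. Use the unbiased compressors $x\mapsto x\pm\sqrt n\|x\|e_i$ with independent signs, which have relative variance $n$. The variance $V_k$ of $z^k$ then satisfies
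$$
V_{k+1}=\Big(1-\frac1{16n}\Big)^2V_k+\frac{\mathbb E\|z^k-z^0\|^2}{256}\ge\Big(1+\frac1{512}\Big)V_k .
$$
Since $V_2=\Theta(n^{-2})\|z^0\|^2$ and $K=60n$, one epoch multiplies the mean-square error by $e^{\Omega(n)}$ for large $n$.

### 5.2 Compression in both directions

When both messages of a round are compressed, their variances multiply. We control this with nested epochs. A block of $2^j$ steps is followed by a partial restart whose densities are proportional to $2^j$.

**Algorithm 2.** The parameters are $u,v\in(0,1]$. Set
$$
J=\lceil\log_2(32\kappa)\rceil,\qquad\beta=1/J,\qquad\theta=1-\beta,\qquad a=1-\beta/2,
$$
and $u_j=\min\{1,2^ju\}$, $v_j=\min\{1,2^jv\}$. Let $\mathrm{Solve}(0,r)=r$. Define $\mathrm{Solve}(j+1,r)$ as follows.

1. Compute $x=\mathrm{Solve}(j,r)$.
2. Send $C_i'x$ to device $i$, where $C_i'$ has density $v_j$.
3. Device $i$ returns $y_i=C_iA_iC_i'x$, where $C_i$ has density $u_j$.
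4. Set $w=ar-\frac{\theta}{n\ell}\sum_iy_i$.
5. Return $ax+\mathrm{Solve}(j,w)$.

The outer loop is $z^s=z^{s-1}-\frac1\ell\,\mathrm{Solve}(J,F(z^{s-1}))$, with $F(z^{s-1})$ computed exactly.

Put $B_i=A_i/\ell$, $B=A/\ell$ and $\hat B_j=\frac1n\sum_iC_iB_iC_i'$. Then $\mathrm{Solve}(j,r)=P_jr$, where $P_0=I$ and
$$
P_{j+1}=a(P_j+P_j')-\theta P_j'\hat B_jP_j. \tag{2}
$$
Here $P_j'$ is a copy of $P_j$, and $P_j$, $P_j'$, $\hat B_j$ are independent. With $\beta=0$ and no compression, (2) is the Newton–Schulz iteration for $B^{-1}$. The damping $\beta$ suppresses oscillations that would amplify the noise.

Let $m=1+\theta$ and $\phi(s)=s(\beta+\theta s)$, and let $\phi_j$ be the $j$-th iterate of $\phi$. Note that
$$
1-\phi(s)=(1-s)(1+\theta s).
$$
Put $\bar P_j=\mathbb EP_j$ and $G_j=I-B\bar P_j$. Taking expectations in (2) shows by induction that $\bar P_j$ is a polynomial in $B$, and that
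$$
\bar P_{j+1}=\bar P_j(I+\theta G_j),\qquad G_j=\phi_j(I-B).
$$
The first lemma describes this mean dynamics.

**Lemma 2.** On an admissible problem, for all $j$,
$$
\|G_j\|\le\min\Big\{1,\frac{2\kappa}{m^j}\Big\},\qquad\|\bar P_j\|\le m^j,\qquad\|BG_j\|\le\frac3{\beta m^j}.
$$

*Proof.* The map $\phi$ preserves the closed unit disc. For complex $s$ with $0<|s|\le1$, define
$$
\Psi(s)=\frac{|1-s|+\frac2\beta(1-|s|)}{|s|}.
$$
We claim that
$$
\Psi(\phi(s))\ge m\Psi(s)\qquad\text{whenever }\phi(s)\ne0. \tag{3}
$$
Write $t=|s|$, $\rho=|\beta+\theta s|$, $\rho_0=\beta+\theta t$ and $\delta=t-\operatorname{Re}s\ge0$. Then $\rho\le\rho_0\le1$, and (3) is equivalent to
$$
\frac2\beta\big[1-\rho t-m\rho(1-t)\big]\ge|1-s|\,\big[m\rho-|1+\theta s|\big]. \tag{4}
$$
We use the identity $1+\theta t-m\rho_0=\theta^2(1-t)\ge0$.

At $\rho=\rho_0$, the left bracket in (4) equals $(1-t)(1+\theta t-m\rho_0)\ge0$. Its slope in $\rho$ is at most $-1$. Hence it is at least
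$$
\rho_0-\rho\ge\tfrac12(\rho_0^2-\rho^2)=\beta\theta\delta .
$$
The right bracket is at most $(1+\theta t)-(1+\theta\operatorname{Re}s)=\theta\delta$. Since $|1-s|\le2$, this proves (4).

Now $|1-s|\le\Psi(s)\le3/(\beta|s|)$. Iterating (3) therefore gives
$$
|(1-s)\phi_j(s)|\le\frac{3}{\beta m^j}\qquad\text{for }|s|\le1. \tag{5}
$$
For real $t\in(0,1)$, $\Psi(t)$ is a constant multiple of $(1-t)/t$. So (3) also gives $\phi_j(t)\le m^{-j}/(1-t)$.

Assumption 1 and convexity of the squared norm give $\|Bx\|^2\le\langle Bx,x\rangle$. Thus $\|(I-B)x\|^2\le(1-1/\kappa)\|x\|^2$, and $\|I-B\|\le t:=1-1/(2\kappa)$. The coefficients of $\phi_j$ are nonnegative, so $\|G_j\|\le\phi_j(t)$. This is the first bound. The second follows from $\bar P_{j+1}=\bar P_j(I+\theta G_j)$.

The third follows from (5) and von Neumann's inequality [20], which states that $\|p(M)\|\le\max_{|s|\le1}|p(s)|$ for every polynomial $p$ and every matrix $M$ with $\|M\|\le1$. ∎

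The second lemma bounds the fluctuation $\Delta_j=P_j-\bar P_j$.

**Lemma 3.** Let the problem be admissible, $u\le v$ and $nuv\ge640J^4$. Put $\eta=\beta^4/160$. For every $j\le J$ and every unit vector $r$,
$$
\mathbb E\|\Delta_jr\|^2\le\eta m^{2j},\qquad\mathbb E\|B\Delta_jr\|^2\le\beta/4. \tag{6}
$$

*Proof.* We have $\beta\le1/5$ and $\Delta_0=0$. Assume (6) at level $j$.

*Noise of one product.* Let $\Xi=\hat B_j-B$. If $u_j=1$, then $v_j=1$ and $\Xi=0$. Otherwise $u_j=2^ju$ and $v_j^{-1}-1\le1/(2^jv)$. For fixed $x$, we use $\|B_i\|\le1$ and Assumption 1 to get
$$
\mathbb E\|C_iB_iC_i'x\|^2\le\frac1{u_j}\Big(\|B_ix\|^2+\mathbb E\|B_i(C_i'x-x)\|^2\Big)\le\frac1{u_j}\Big(\langle B_ix,x\rangle+\frac{\|x\|^2}{2^jv}\Big).
$$
By independence across devices,
$$
\mathbb E\|\Xi x\|^2\le\frac{\langle Bx,x\rangle}{2^jnu}+\frac{\|x\|^2}{4^jnuv}.
$$
Lemma 2 and (6) give $\mathbb E\|P_jr\|^2\le1.01\cdot4^j$ and $\mathbb E\|BP_jr\|^2\le4.05$. By Cauchy–Schwarz, $\mathbb E\langle BP_jr,P_jr\rangle\le2.1\cdot2^j$. Since $v\le1$, we conclude that
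$$
\mathbb E\|\Xi P_jr\|^2\le\frac4{nuv}\le\eta. \tag{7}
$$

*Decomposition.* Put $\Gamma=aI-\theta B\bar P_j=\frac\beta2I+\theta G_j$, so that $\|\Gamma\|\le a$. The input of the second recursive call is
$$
w=\Gamma r-\theta B\Delta_jr-\theta\,\Xi P_jr .
$$
Substituting this into $P_{j+1}r=aP_jr+P_j'w$ gives
$$
\Delta_{j+1}r=\Gamma\Delta_jr-\theta\bar P_j\Xi P_jr+\Delta_j'w. \tag{8}
$$
Reveal $P_j$, $\hat B_j$ and $P_j'$ in this order. The random terms in each of the last two displays are then martingale differences, and so are orthogonal in $L^2$. In particular,
$$
\mathbb E\|w\|^2\le a^2+\frac\beta4+\eta\le1-\frac\beta2-\frac{\beta^2}2 .
$$

*Induction step.* Apply (6) to $\Delta_j'$ conditionally on $w$. From (7) and (8),
$$
\mathbb E\|\Delta_{j+1}r\|^2\le3\eta m^{2j}\le\eta m^{2j+2},
$$
because $m\ge1.8$. Next, Lemma 2 and (6) give
$$
\mathbb E\|B\Gamma\Delta_jr\|^2\le\frac{\beta^2}2\cdot\frac\beta4+2\|BG_j\|^2\eta m^{2j}\le\frac{\beta^2}2\cdot\frac\beta4+\frac{18\eta}{\beta^2}.
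$$
Multiply (8) by $B$ and use $\|B\bar P_j\|\le2$. This yields
$$
\mathbb E\|B\Delta_{j+1}r\|^2\le\frac\beta4\Big(1-\frac\beta2\Big)+\frac{18\eta}{\beta^2}+4\eta\le\frac\beta4-\frac{\beta^2}8+\frac{19\beta^2}{160}\le\frac\beta4 .\qquad\blacksquare
$$

The two lemmas cover the case $u\le v$. Duality supplies the other case.

**Theorem 2.** Let the problem be admissible, and let either $nuv\ge640J^4$ or $u=v=1$. Algorithm 2 satisfies
$$
\begin{aligned}
\mathbb E\|F(z^S)\|^2&\le8^{-S}\|F(z^0)\|^2&&\text{if }u\le v,\\
\mathbb E\|z^S-z^*\|^2&\le d\,8^{-S}\|z^0-z^*\|^2&&\text{if }v\le u.
\end{aligned}
$$
An outer iteration takes at most $64\kappa$ rounds. Its costs are $U=O(1+\kappa Ju)$ and $D=O(1+\kappa Jv)$.

*Proof.* Let $u\le v$. Bernoulli's inequality gives $m^J=2^J(1-\frac1{2J})^J\ge2^{J-1}\ge16\kappa$. Hence $\|G_J\|\le1/8$ by Lemma 2. By Lemma 3, or because $\Delta_J=0$ when $u=v=1$,
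$$
\mathbb E\|(I-BP_J)r\|^2=\|G_Jr\|^2+\mathbb E\|B\Delta_Jr\|^2\le\Big(\frac1{64}+\frac1{20}\Big)\|r\|^2\le\frac18\|r\|^2. \tag{9}
$$
Since $F(z^s)=(I-BP_J)F(z^{s-1})$, the first bound follows.

Let $v\le u$. Transposing (2) exchanges the two identically distributed copies. It also replaces $\hat B_j$ by $\frac1n\sum_iC_i'B_i^\top C_i$. By induction, $P_J^\top$ has the law of the matrix that Algorithm 2 produces for the problem $(A_i^\top)$ with $u$ and $v$ exchanged. Thus (9) applies to $(I-P_JB)^\top$. Since $z^s-z^*=(I-P_JB)(z^{s-1}-z^*)$, Lemma 1 gives the second bound.

An outer iteration uses one exact evaluation and $2^{J-1-j}$ products of level $j$ for each $j<J$. This makes $2^J\le64\kappa$ rounds. The uplink cost is at most
$$
1+\sum_{j<J}2^{J-1-j}\Big(2^ju+\frac1d\Big)\le1+32\kappa Ju+\frac{64\kappa}d .
$$
The downlink count is the same with $v$ in place of $u$. ∎

**Corollary 2.** For every $(U_0,D_0)\in\mathcal R$, Algorithm 2 reaches accuracy $\varepsilon$ with
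$$
U=O\Big(U_0J^5\log\frac d\varepsilon\Big),\qquad D=O\Big(D_0J^5\log\frac d\varepsilon\Big).
$$

*Proof.* Take $u=\min\{1,640J^4U_0/\kappa\}$ and $v=\min\{1,640J^4D_0/\kappa\}$. If both are below $1$, the hypothesis of Theorem 2 follows from $U_0D_0\ge\kappa^2/n$. If exactly one is below $1$, it follows from $U_0,D_0\ge\kappa/n$. Otherwise $u=v=1$. When $u\le v$, converting the residual bound into a distance bound costs a factor $\kappa^2\le d^2$. ∎

We have not optimized the constants or the power of $J$.

## 6 Lower bound

We consider *sparsified methods without local steps*, started at $z^0=0$. Such a method draws masks $\mathcal S_i^k,\mathcal T_i^k\subseteq[d]$ independently of the problem. Their joint law is arbitrary, and they may be deterministic. Round $k$ proceeds as follows.

1. The server sends device $i$ the coordinates $\mathcal S_i^k$ of some vector. This vector is supported on coordinates in which the server has received a nonzero value.
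2. Device $i$ evaluates $F_i$ at any number of points. These points are supported on coordinates in which the device has received a nonzero value.
3. Device $i$ returns the coordinates $\mathcal T_i^k$ of some vector. This vector is supported on the union of the supports of everything the device has received or evaluated.

The output obeys the same support rule as the server's messages. No linearity or unbiasedness is required. The class contains Algorithms 1 and 2, as well as MARINA, DIANA, MARINA-P and M3 with Rand-K or permutation compressors.

**Theorem 3.** Let $\kappa\ge2$, $\varepsilon\le(3n)^{-5}$, $\Lambda=\ln(1/\varepsilon)$ and $d\ge2\kappa\Lambda$. Suppose such a method has costs at most $(U,D)$. Suppose also that, on every admissible problem, its output satisfies $\|\hat z-z^*\|\le\varepsilon\|z^*\|$ with probability at least $1/2$. Then, for an absolute constant $c>0$,
$$
\min\{U,D\}\ge c\Big(\frac1{\ln(3n)}+\frac\kappa n\Big)\Lambda,\qquad UD\ge c\,\frac{\kappa^2}n\Lambda^2 .
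$$

*Proof.* **The instance.** Fix $p\in\{1,n\}$ and put
$$
\nu=\frac{p(\kappa-1)}{2n},\qquad\rho=\frac\nu{1+\nu},\qquad N=\Big\lfloor\frac{\ln(1/(2\varepsilon))}{\ln(1+1/\nu)}\Big\rfloor,\qquad h=\lfloor N/2\rfloor .
$$
We have $1+1/\nu\le3n$ and $\ln(1+1/\nu)\ge1/\kappa$. The hypotheses therefore give $N\ge4$ and $d\ge2N+1$.

Choose a uniformly random injection $\pi:\{0,\dots,2N\}\to[d]$. Let $\Pi$ map $e_{\pi(j)}$ to $e_{\pi(j+1)}$ for $j<2N$, and map all other basis vectors to zero. Set
$$
A_i=\mu I+\frac{\ell-\mu}2(I-\Pi)\ \ (i\le p),\qquad A_i=\mu I\ \ (i>p),\qquad b_i=-\mu(1+\nu)e_{\pi(0)} .
$$
Since $\|\Pi\|\le1$, the problem is admissible. Its solution is $z^*=\sum_{j=0}^{2N}\rho^je_{\pi(j)}$. If $\hat z$ vanishes at every $\pi(j)$ with $j\ge N$, then
$$
\|\hat z-z^*\|^2\ge\tfrac12\rho^{2N}\|z^*\|^2\ge2\varepsilon^2\|z^*\|^2 .
$$

Let $t_j$ be the first round in which the server receives a nonzero value in coordinate $\pi(j)$. Suppose $t_{j+1}$ is finite. By the support rules, there are a device $i\le p$ and a round $k$ such that
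$$
t_j<k\le t_{j+1},\qquad\pi(j)\in\mathcal S_i^k,\qquad\pi(j+1)\in\mathcal T_i^{t_{j+1}}. \tag{10}
$$
In particular, success requires $t_N<\infty$.

We show that success has probability at most $2^{-h}\le1/4$ in each of the three cases
$$
pU\le h/1024,\qquad pD\le h/1024,\qquad pUD\le h^2/2048. \tag{11}
$$

**Windows.** Condition on the masks. Let $U_k$ and $D_k$ be the costs of round $k$. In the three cases of (11), give round $k$ the weight
$$
U_k,\qquad D_k,\qquad U_k/U+D_k/D,
$$
respectively, and use the threshold $1/(512p)$, $1/(512p)$ or $4/h$.

Scan the rounds in order. Mark a round when the weight accumulated since the last mark exceeds the threshold. In every case there are $W\le h/2$ marks. The unmarked rounds form at most $W+1$ runs of consecutive rounds, which we call windows. Each window has weight at most the threshold.

For a window $\mathcal I$, define the set of pairs
$$
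\mathcal P_{\mathcal I}=\bigcup_{i\le p}\Big(\bigcup_{k\in \mathcal I}\mathcal S_i^k\Big)\times\Big(\bigcup_{k\in \mathcal I}\mathcal T_i^k\Big).
$$
If the window has costs $(U_{\mathcal I},D_{\mathcal I})$, then
$$
|\mathcal P_{\mathcal I}|\le pd^2\min\{U_{\mathcal I},\,D_{\mathcal I},\,U_{\mathcal I}D_{\mathcal I}\}\le d^2/512 .
$$
In the third case this uses $U_{\mathcal I}D_{\mathcal I}\le4UD/h^2$, which is the AM–GM inequality.

**Counting.** Suppose $t_N<\infty$, and consider the $h$ indices $j=0,2,\dots,2h-2$. The intervals $(t_j,t_{j+1}]$ are disjoint, so at most $W$ of them contain a marked round. Each remaining interval lies in one window $\mathcal I$. For such an interval, (10) gives $(\pi(j),\pi(j+1))\in\mathcal P_{\mathcal I}$.

There are at most $2^h$ choices of the set of remaining indices. There are at most $\binom{h+W}{W}\le2^{h+W}$ nondecreasing assignments of windows to them.

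Fix such a choice. Given $\pi(0),\dots,\pi(j-1)$, the pair $(\pi(j),\pi(j+1))$ is uniform on at least $d^2/4$ pairs. It therefore lies in the prescribed set with probability at most $2^{-7}$. At least $h/2$ pairs are constrained, so
$$
\Pr(t_N<\infty)\le2^{5h/2}\,2^{-7h/2}=2^{-h}.
$$

Hence all three inequalities in (11) fail. Finally, $h=\Omega(\Lambda/\ln(1+1/\nu))$. For $p=1$, we have $1/\ln(1+1/\nu)\ge\max\{1/\ln(3n),\kappa/(4n)\}$, which gives the first claim. For $p=n$, we have $1/\ln(1+1/\nu)\ge\kappa/4$, which gives the second. ∎

**Corollary 3.** Suppose that sending one number takes time $\tau_u$ on the uplink and $\tau_d$ on the downlink. Under the hypotheses of Theorem 3, the optimal communication time in this class is
$$
\tilde\Theta\left(d\left[(\tau_u+\tau_d)\Big(1+\frac\kappa n\Big)+\kappa\sqrt{\frac{\tau_u\tau_d}n}\right]\log\frac1\varepsilon\right).
$$

*Proof.* A method with time at most $T$ has $U\le T/(d\tau_u)$ and $D\le T/(d\tau_d)$, so Theorem 3 gives the lower bound. For the upper bound, use Markov's inequality and Corollary 2 with
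$$
U_0=1+\frac\kappa n+\kappa\sqrt{\frac{\tau_d}{n\tau_u}},\qquad D_0=1+\frac\kappa n+\kappa\sqrt{\frac{\tau_u}{n\tau_d}} .\qquad\blacksquare
$$

## 7 Applications

For Example 1, Algorithm 1 can be placed inside the accelerated proximal scheme of [21]. The resulting downlink cost matches the optimal uplink cost of [4].

**Corollary 4.** On admissible problems with symmetric $A_i$, accuracy $\varepsilon$ is attainable with $D=\tilde O\big((1+\sqrt{\kappa/n})\log(1/\varepsilon)\big)$.

*Proof.* By Corollary 1 we may assume $\kappa>n$. Put $\lambda=\ell/n$ and $T(y)=y-(A+\lambda I)^{-1}F(y)$. The matrices $A_i+\lambda I$ define an admissible problem with condition number at most $n+1$. Started at $y$, Algorithm 1 therefore computes $T(y)$ with root-mean-square error at most $\zeta\|T(y)-y\|\le\zeta\|y-z^*\|$. Its downlink cost is $O(\log(d/\zeta))$.

Let $q=\sqrt{\mu/(\mu+\lambda)}$ and $\omega=(1-q)/(1+q)$. With this approximation of $T$, iterate $x^{t+1}=T(x^t+\omega(x^t-x^{t-1}))$ from $x^{-1}=x^0$.

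The linear part of $T$ is symmetric, with eigenvalues $\sigma\in[0,1-q^2]$. The roots of $X^2-\sigma(1+\omega)X+\sigma\omega$ have modulus $\sqrt{\sigma\omega}\le1-q$. Thus $e_t=(\mathbb E\|x^t-z^*\|^2)^{1/2}$ satisfies
$$
e_t\le2(t+1)(1-q)^te_0+3\zeta\sum_{s<t}(t-s)(1-q)^{t-s-1}\max\{e_s,e_{s-1}\}.
$$
Take $\zeta$ to be a small absolute multiple of $q^2$. Induction gives $e_t=O(1/q)(1-q/2)^te_0$, and $1/q=\sqrt{1+\kappa/n}$. ∎

Regularized Newton steps carry the upper bounds over to nonlinear operators.

**Corollary 5.** Let the $F_i$ be differentiable and satisfy Assumptions 1 and 2. Let $\nabla F$ be $H$-Lipschitz, and let the devices compute Jacobian–vector products. Put $Q_0=1+H\|F(z^0)\|/\mu^2$. For every $(U_0,D_0)\in\mathcal R$, one can obtain $\|F(z)\|\le\varepsilon\|F(z^0)\|$ with probability at least $1-\xi$ and costs
$$
U=\tilde O\big(Q_0+U_0\log(1/\varepsilon)\big),\qquad D=\tilde O\big(Q_0+D_0\log(1/\varepsilon)\big).
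$$
Here $\tilde O$ also hides logarithms of $Q_0$, $1/\xi$ and $\log(1/\varepsilon)$.

*Proof.* Stage $t$ starts with $\|F(z)\|\le2^{-t}\|F(z^0)\|$. Put $Q=1+2^{-t}(Q_0-1)$ and $\lambda=(Q-1)\mu$. A step sends $z$ to the devices and finds $s$ with
$$
\|(\nabla F(z)+\lambda I)s+F(z)\|\le\frac{\|F(z)\|}{16Q}.
$$
Then $\|s\|\le(1+\frac1{16Q})\|F(z)\|/(Q\mu)$, and therefore
$$
\|F(z+s)\|\le\frac{\|F(z)\|}{16Q}+\lambda\|s\|+\frac H2\|s\|^2\le\Big(1-\frac1{4Q}\Big)\|F(z)\| .
$$
So $\lceil3Q\rceil$ steps complete the stage.

Differentiating Assumptions 1 and 2 shows that the matrices $\nabla F_i(z)+\lambda I$ are admissible. Their condition number is at most $\min\{\kappa,1+\kappa/Q\}$. The pair $(2+U_0/Q,\,2+D_0/Q)$ lies in the corresponding region. By Corollary 2, a stage costs $\tilde O(Q+U_0)$ on the uplink and $\tilde O(Q+D_0)$ on the downlink.

Markov's inequality and a union bound over the linear solves give the stated probability. Summing over the stages completes the proof. ∎

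The region $\mathcal R$ is proved optimal only for masks chosen independently of the problem and for methods without local steps. Theorem 3 does not cover data-dependent quantization. The transposition argument also does not apply to nonlinear operators without regularity of the Jacobian.

## References

1. D. Medyakov, G. Molodtsov, A. Beznosikov. Effective method with compression for distributed and federated cocoercive variational inequalities (in Russian). arXiv:2412.14935.
2. E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik. MARINA: faster non-convex distributed learning with compression. ICML, 2021.
3. K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.
4. Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? NeurIPS, 2023.
5. A. Tyurin, P. Richtárik. 2Direction: theoretically faster distributed training with bidirectional communication compression. arXiv:2305.12379.
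6. L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR: communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400.
7. C. Philippenko, A. Dieuleveut. Preserved central model for faster bidirectional compression in distributed settings. arXiv:2102.12528.
8. K. Gruntkowska, A. Tyurin, P. Richtárik. Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity. arXiv:2402.06412.
9. A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
10. G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: beyond pessimistic limits. arXiv:2605.07795.
11. A. Beznosikov, E. Gorbunov, H. Berard, N. Loizou. Stochastic gradient descent-ascent: unified theory and new efficient methods. AISTATS, 2023.
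12. A. Beznosikov, A. Gasnikov. SARAH-based variance-reduced algorithm for stochastic finite-sum cocoercive variational inequalities. arXiv:2210.05994.
13. S. Zhang, S. Choudhury, S. Stich, N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates. ICLR, 2024.
14. A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.
15. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*, Chapter 13. Springer, 1997.
16. P. Viswanath, D. Tse. Sum capacity of the vector Gaussian broadcast channel and uplink–downlink duality. IEEE Trans. Inf. Theory, 2003.
17. J. Kim, A. Ozdaglar, C. Park, E. Ryu. Time-reversed dissipation induces duality between minimizing gradient norm and function value. NeurIPS, 2023.
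18. G. Schulz. Iterative Berechnung der reziproken Matrix. ZAMM, 1933.
19. D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.
20. J. von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr., 1951.
21. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
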